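# Quantization based filtering of arbitrary order with optimal error bounds uniform in time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantization based filters approximate a nonlinear filter by a linear recursion on grids that are processed off line. With $N$ points in dimension $d$, the first order schemes of Sellami reach the rate $N^{-2/d}$, with constants that are exponential in the observation horizon. We construct, for every integer $s\ge1$, a scheme with the same order of on line complexity and with rate $N^{-s/d}$ for models of smoothness $s$. Under a contraction condition and a drift condition, this rate holds for the normalized filter uniformly in time, with no logarithmic loss. The state space and the test function may be unbounded, and the transition kernel may be singular. The rate is optimal among methods based on preassigned grids, and the contraction condition cannot be weakened to non expansiveness. The results apply to stable linear Gaussian models and to the canonical stochastic volatility model.

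**Key words:** Quantization, nonlinear filtering, off-line preprocessing, high order schemes, time uniform convergence, stochastic volatility models.

## 1 Introduction

The filtering problem is to compute the conditional law of a hidden Markov signal given noisy observations. Closed formulas are rare. Since a filter usually runs over a long record, a numerical method has to be judged both by its rate of convergence and by the behaviour of its error as the number $n$ of observations grows.

Quantization methods replace the state space by grids of size $N$ and compute off line everything that depends only on the signal. The zero order schemes of Pagès and Pham [11] converge at the rate $N^{-1/d}$. Sellami [14, Theorems 3.1 and 4.1] added first order corrections and bounded the error by a sum of squared quantization errors, which leads to $N^{-2/d}$. The constants are exponential in $n$, and long horizons are examined only numerically [14, Section 6.3]. Pagès and Sagna [12] later sharpened the zero order bounds and allowed locally Lipschitz likelihoods. Their rate is $N^{-1/d}$ and their bounds also depend on $n$.

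Time uniform bounds are known for other methods. For particle approximations they hold under mixing [9] or Lyapunov conditions [18], at Monte Carlo rates. Gerber [5] obtains an almost sure rate $N^{-1/2}$, up to logarithms, for sequential quasi-Monte Carlo in a scalar linear Gaussian example. Crisan, López-Yela and Míguez [2] prove time uniform convergence of truncated models. The closest result we know that exploits smoothness is due to Cantelobre, Ciliberto, Guedj and Rudi [1]. It is uniform in time and holds in total variation, but it requires a bounded state space and a two-sided mixing condition. Both requirements fail for the models of [14].

We improve the theorem of [14] in its order and in its dependence on the horizon. Our main result, Theorem 5.1, is the bound
$$\sup_{n\ge1}\|\Pi_nf-\hat\Pi_nf\|_q\le C\,N^{-s/d}$$
for a deterministic scheme that uses one grid of at most $N$ points and $O(N^2)$ operations per observation. Here $\Pi_n$ is the exact filter, $s$ is the smoothness of the model, and the $L^q$ norm is taken over the observations. The theorem covers contracting signals, whose innovations need no density, and non contracting signals with a smooth positive transition density and a Lyapunov function. For the two models of [14], the time uniform error can thus be made $O(N^{-a})$ for any $a>0$.

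The scheme transports Taylor polynomials between grid points. This extends the idea of [14], and is related to jet schemes for transport equations [13]. Its weights are signed, so stability results for filters do not apply to it directly. The main step is to show that, along typical signal paths, the scheme acts as a *positive* reweighting of the exact model, by a factor $1+O(N^{-s/d})$ per step. The forgetting of the exact filter then makes these perturbations summable. For unbounded models we run two staggered copies of the scheme and restart them periodically, in the spirit of limited memory filtering [8]. For bounded models no restart is needed.

Section 2 contains the preliminaries. Section 3 defines the scheme, in backward and forward form, and proves a finite horizon bound. Section 4 establishes the long time estimates. Section 5 proves the time uniform bounds and the lower bounds, and Section 6 checks the assumptions on examples.

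**Notations:** The integer $s\ge1$ is fixed. We write $|\cdot|$ for the Euclidean norm and for the operator norm of multilinear maps, $\mathbb B(x,\delta)$ for closed balls, and $\mathbb B_R=\mathbb B(0,R)$. If $u$ is of class $\mathcal C^{s-1}$ and $B$ is a ball or $\mathbb R^d$, we set
$$[u]_B=\max_{0\le j<s}\mathrm{Lip}(\mathrm D^ju|_B),\qquad \|u\|_B=[u]_B\vee\sup_B|u|.$$
An assumption on $[u]_B$ includes that $u$ is of class $\mathcal C^{s-1}$. The space of polynomials of degree less than $s$ is $\mathcal P$, and $|U|_x=\max_{j<s}|\mathrm D^jU(x)|$. The Taylor polynomial of $u$ at $z$ is $T_zu\in\mathcal P$. It satisfies
$$|\mathrm D^j(u-T_zu)(x)|\le[u]_B\,|x-z|^{s-j},\qquad x,z\in B,\quad 0\le j<s.\tag{1.1}$$
The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They never depend on $N$ or on the time indices.

## 2 Preliminaries

### 2.1 The filtering model

Let $\mathcal F_k=\sigma(X_0,\varepsilon_j,Y_j:j\le k)$ and $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$. The innovations $\varepsilon_k$ and the observations $Y_k$ take values in Polish spaces. For $k\ge1$, conditionally on $\mathcal F_{k-1}$, we draw successively
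$$\varepsilon_k\sim p_k(X_{k-1},e)\,\nu_k(de),\qquad X_k=F_k(X_{k-1},\varepsilon_k)\in\mathbb R^d,\qquad Y_k\sim g_k(X_k,y)\,dy.\tag{2.1}$$
Here $\nu_k$ and $dy$ are $\sigma$-finite measures, all functions are Borel, and $p_k>0$. We denote by $\mathbf P_k$ the transition kernel from $X_{k-1}$ to $X_k$.

The case $p_k\equiv1$ is the signal equation of [14]. The case $F_k(x,e)=e$ describes any signal with a positive transition density.

When the observations are fixed, we write $g_k(x)$ for $g_k(x,y_k)$. By Bayes' formula, $\Pi_nf=\mathbb E[f(X_n)|\mathcal Y_n]$ is given by
$$\Pi_nf=\frac{\pi_nf}{\pi_n\mathbf 1},\qquad \pi_nf=\mathbb E\Big[f(X_n)\prod_{k=1}^ng_k(X_k)\Big].$$
Theorems 3.1 and 5.2 concern fixed observations. In these two results $g_k$ may also depend on $y_{k-1}$, as in [14].

### 2.2 Background on quantization

For a grid $\Gamma_k=\{x_k^i\}$, let $\mathrm{Proj}_k$ be a Borel nearest neighbour projection, and let $\Delta_k=X_k-\mathrm{Proj}_k(X_k)$. If $X_k\in L^{s'}$ for some $s'>s$, there are grids of size $N$ with $\mathbb E|\Delta_k|^s=O(N^{-s/d})$ [6, Theorem 6.2]. For the time uniform results we use one explicit grid.

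**Lemma 2.1** *Let $h=15N^{-1/d}\le1$. There is a grid $\Gamma$ of at most $N$ points such that $\mathrm{dist}(x,\Gamma)\le h(1+|x|)^2$ for all $x\in\mathbb R^d$.*

**Proof.** For each integer $l\ge0$ with $2^l\le1/h$, take an $h4^l$-net of $\mathbb B_{2^{l+1}}$ with at most $(1+4\cdot2^{-l}/h)^d\le(5\cdot2^{-l}/h)^d$ points. Let $\Gamma$ consist of these nets and the origin. It has at most $1+2(5/h)^d\le N$ points. If $1+|x|\le1/h$, use the net for which $2^l\le1+|x|<2^{l+1}$. Otherwise use the origin. □

### 2.3 Generic Taylor step

For a fixed innovation, one backward step of the filter maps a function $U$ to $p\cdot(gU)\circ F$. Given two points $z,z'$, we replace this map by
$$MU=T_z\big[p\cdot(T_{z'}[gU])\circ F\big],\qquad U\in\mathcal P.\tag{2.2}$$

**Lemma 2.2** *Let $0<\delta\le1\le L$, $x'=F(x)$, $|z-x|\le\delta$ and $|z'-x'|\le\delta$. Assume that $\|p\|_{\mathbb B(x,\delta)}$, $[F]_{\mathbb B(x,\delta)}$ and $\|g\|_{\mathbb B(x',\delta)}$ are at most $L$. Then, with $C=C(s,d)$,*
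$$\big|\mathrm D^j\big(MU-p\cdot(gU)\circ F\big)(x)\big|\le CL^{2s+1}\delta^{s-j}|U|_{x'},\qquad 0\le j<s.$$

**Proof.** Assume $|U|_{x'}=1$ and set $U_1=T_{z'}[gU]$. By (1.1), $|\mathrm D^i(U_1-gU)(x')|\le CL\delta^{s-i}$ for $i<s$. The product and chain rules then give
$$\big|\mathrm D^j\big(p\cdot(U_1-gU)\circ F\big)(x)\big|\le CL^{s+1}\delta^{s-j}.$$
Moreover $|U_1|_{x'}\le CL$, and $F$ maps $\mathbb B(x,\delta)$ into $\mathbb B(x',L)$. Hence $\|p\cdot U_1\circ F\|_{\mathbb B(x,\delta)}\le CL^{2s+1}$. Applying (1.1) to this function concludes the proof. □

## 3 One step iterative scheme of arbitrary order

### 3.1 Definition of the scheme

Fix grids $\Gamma_k$ and Borel sets $\mathcal D_k\subset\mathbb R^d$, outside which the scheme discards the mass. Set $\mathbf C_k^j=\mathcal D_k\cap\mathrm{Proj}_k^{-1}(x_k^j)$. Let $M_k^{ij}(e)$ be the operator (2.2) with $z=x_{k-1}^i$, $z'=x_k^j$, $p=p_k(\cdot,e)$, $F=F_k(\cdot,e)$ and $g=g_k$.

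**Scheme T: backward expression**
$$\begin{cases}\hat R_n^j=T_{x_n^j}f,\\[2pt] \hat R_{k-1}^i=\displaystyle\sum_j\int M_k^{ij}(e)\hat R_k^j\;\mathbf 1_{\mathbf C_k^j}\big(F_k(x_{k-1}^i,e)\big)\,\nu_k(de),\quad 1\le k\le n,\\[2pt] \hat\pi_nf=\displaystyle\sum_i\mathbb E\big[\hat R_0^i(X_0)\mathbf 1_{\mathbf C_0^i}(X_0)\big].\end{cases}\tag{3.1}$$
These integrals converge absolutely under the assumptions of each theorem below.

For multi-indices $\alpha,\beta$ of length less than $s$, define the companion parameters
$$\hat p_k^{\,i\alpha,j\beta}=\frac1{\alpha!}\int\partial_x^\alpha\Big[p_k(x,e)\big(F_k(x,e)-x_k^j\big)^\beta\Big]_{x=x_{k-1}^i}\mathbf 1_{\mathbf C_k^j}\big(F_k(x_{k-1}^i,e)\big)\,\nu_k(de).$$
They depend only on the signal. As in [14], we regard them as computed exactly off line. Transposing (3.1) in the bases $(x-x_k^j)^\beta$ gives the form to be implemented.

**Scheme T: forward expression**
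$$\begin{cases}m_0^{i,\alpha}=\mathbb E\big[(X_0-x_0^i)^\alpha\mathbf 1_{\mathbf C_0^i}(X_0)\big],\\[2pt] \bar m_k^{j,\beta}=\displaystyle\sum_{i,\alpha}m_{k-1}^{i,\alpha}\,\hat p_k^{\,i\alpha,j\beta},\qquad m_k^{j,\beta}=\sum_{|\alpha|<s-|\beta|}\frac{\partial^\alpha g_k(x_k^j)}{\alpha!}\,\bar m_k^{j,\alpha+\beta},\\[2pt] \hat\pi_nf=\displaystyle\sum_{j,\beta}m_n^{j,\beta}\,\frac{\partial^\beta f(x_n^j)}{\beta!}.\end{cases}\tag{3.2}$$
For fixed $s$ and $d$, a step costs $O(N^2)$ operations. For $s=1$ this is a truncated Markovian quantization filter [11].

**Pathwise expression.** Drive a chain on the grids by the true innovations:
$$\tilde X_0=X_0,\qquad\hat X_k=\mathrm{Proj}_k(\tilde X_k),\qquad\tilde X_k=F_k(\hat X_{k-1},\varepsilon_k).$$
Set $d_k=|X_k-\hat X_k|$ and $S_k=\{\tilde X_j\in\mathcal D_j\text{ for all }j\le k\}$. Let $M_k=M_k^{ij}(\varepsilon_k)/p_k(X_{k-1},\varepsilon_k)$, where $i,j$ are the indices of $\hat X_{k-1},\hat X_k$. Given $X_0$, the innovations have density $\prod_kp_k(X_{k-1},\varepsilon_k)$ with respect to $\bigotimes_k\nu_k$. Unfolding (3.1) therefore gives, for fixed observations,
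$$\hat\pi_nf=\mathbb E\big[\mathbf 1_{S_n}\,(M_1\cdots M_nT_{\hat X_n}f)(X_0)\big].\tag{3.3}$$

### 3.2 Error bounds

The following assumption is used in this paragraph only. For $s=2$ it amounts to the regularity assumptions of [14, Theorem 3.1].

**H1** *We have $p_k\equiv1$, and there is $L\ge1$ such that $[F_k(\cdot,e)]_{\mathbb R^d}\le L$ and $\|g_k\|_{\mathbb R^d}\le L$ for all $k,e$.*

**Theorem 3.1** *Assume **H1**. Let the grids be arbitrary and let $\mathcal D_k=\{x:\mathrm{dist}(x,\Gamma_k)\le1\}$. There is $C=C(s,d,L)$ such that, for $n\ge1$ and $f$ of class $\mathcal C^{s-1}$ with $\|g_nf\|_{\mathbb R^d}<\infty$,*
$$|\pi_nf-\hat\pi_nf|\le C^n\,\|g_nf\|_{\mathbb R^d}\sum_{j=0}^n\mathbb E\big[|\Delta_j|^s\wedge1\big].$$

Thus the square in [14, Theorem 3.1] is replaced by an arbitrary integer power, and the quantizers need not be stationary.

**Proof.** Neither $\pi_nf$ nor $\hat\pi_nf$ changes if $(g_n,f)$ is replaced by $(1,g_nf)$. We make this replacement and assume $\|f\|_{\mathbb R^d}=1$. Define
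$$u_n=f,\quad u_{k-1}=(g_ku_k)\circ F_k(\cdot,\varepsilon_k),\qquad U_n=T_{\hat X_n}f,\quad U_{k-1}=M_kU_k.$$
Then $\pi_nf=\mathbb E[u_0(X_0)]$ and $\hat\pi_nf=\mathbb E[\mathbf 1_{S_n}U_0(X_0)]$. On $S_n$ we have $|\tilde X_k-\hat X_k|\le1$, so that $|U_{k-1}|_{\hat X_{k-1}}\le C|U_k|_{\hat X_k}$. Both random variables under the expectations are therefore bounded by $C^n$.

Let $\delta=\sum_{j\le n}(2L)^{n-j}|\Delta_j|$. Since $|X_k-\tilde X_k|\le Ld_{k-1}$,
$$|\tilde X_k-\hat X_k|\le|\Delta_k|+Ld_{k-1},\qquad d_k\le|\Delta_k|+2Ld_{k-1}.$$
Both quantities are thus at most $\delta$, and $\{\delta\le1\}\subset S_n$. If $0<\delta\le1$, set $e_k=\max_{j<s}\delta^{j-s}|\mathrm D^j(U_k-u_k)(X_k)|$. Then $e_n\le1$ by (1.1). We have
$$U_{k-1}-u_{k-1}=\big(M_kU_k-(g_kU_k)\circ F_k\big)+\big(g_k(U_k-u_k)\big)\circ F_k,$$
so Lemma 2.2 and the chain rule give $e_{k-1}\le C(|U_k|_{\hat X_k}+e_k)$. Hence $|U_0(X_0)-u_0(X_0)|\le C^n\delta^s$. When $\delta=0$ the same argument applies with any number in $(0,1]$ in place of $\delta$, so the difference vanishes. The error is therefore at most $C^n\mathbb E[\delta^s\wedge1]$, which gives the result after enlarging $C$. □

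## 4 Long time estimates

### 4.1 Assumptions and moment bounds

Let $\omega$ be a continuous nondecreasing function on $[0,\infty)$ with
$$\omega(R)\ge2+R,\qquad\omega(2R+1)\le\omega(R)^2,$$
and let $V(x)=\omega(|x|)$. Examples are $C(2+R)^a$ and $Ce^{1+R}$ with $a,C\ge1$. We will use that
$$V(x')\le V(x)^2\ \text{ if }|x-x'|\le1,\qquad\omega(2^jR)\le\omega(R)^{2^j}.\tag{4.1}$$
A test function $f$ is *admissible* if $\|f\|_{\mathbb B_R}\le\omega(R)$ for all $R>0$. The constant $\mathbf 1$ and the coordinate functions are admissible.

**H2** *There is $K\in(0,1)$ such that all maps $F_k(\cdot,e)$ are $K$-Lipschitz.*

**H3** *The functions $g_k$ are positive. There are Borel functions $A_k,B_k\ge1$ such that, for all $k,e,y$ and $R>0$,*
$$[F_k(\cdot,e)]_{\mathbb B_R}\vee[\log p_k(\cdot,e)]_{\mathbb B_R}\le A_k(e)\,\omega(R),\qquad[\log g_k(\cdot,y)]_{\mathbb B_R}\le B_k(y)\,\omega(R).$$

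**H4**$(r)$ *For all $k$ and $x$,*
$$\int A_k(e)^rp_k(x,e)\,\nu_k(de)\le V(x)^r,\qquad\int B_k(y)^rg_k(x,y)\,dy\le V(x)^r.$$
*There are a Borel function $W\ge V^r$, $\theta\in(0,1)$ and $b<\infty$ such that $\mathbf P_kW\le\theta W+b$ for all $k$, and $\mathbb EW(X_0)\le b/(1-\theta)$.*

**Remark 4.1** When $F_k(x,e)=e$, assumption **H2** holds automatically. Note also that the model started at any date $a$ from the law of $X_a$ satisfies the three assumptions with the same constants.

Set $\Theta_0=V(X_0)$ and, for $k\ge1$,
$$\Theta_k=\max\{V(X_{k-1}),V(X_k),A_k(\varepsilon_k),B_k(Y_k)\}.$$
Given $\kappa\in(0,1)$, set $\bar\Theta_k=\max_{u\le k}\kappa^{k-u}\Theta_u$.

**Lemma 4.1** *Assume **H4**$(r)$ and let $\kappa\in(0,1)$. Then $\sup_k\mathbb E\bar\Theta_k^r\le C$. Moreover, there is a constant $A$ such that, for all $k\le n$, with probability at least $1-C\rho^{n-k}$, all but at most $(n-k)/4$ dates $t\in[k,n]$ satisfy*
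$$\Theta_u\le A\kappa^{-|u-t|}\quad\text{for all }u\in[k,n].\tag{4.2}$$

**Proof.** By **H4**, $\mathbb E[\Theta_t^r|\mathcal F_{t-1}]\le4W(X_{t-1})+2b$. Let $\mathcal W_t=W(X_t)+\frac{1-\theta}8\bar\Theta_t^r$. Since $\bar\Theta_t^r\le\kappa^r\bar\Theta_{t-1}^r+\Theta_t^r$,
$$\mathbb E[\mathcal W_t|\mathcal F_{t-1}]\le\theta_1\mathcal W_{t-1}+2b,\qquad\theta_1=\max\{(1+\theta)/2,\kappa^r\}<1.$$
This proves the moment bound.

Let $\theta_2=(1+\theta_1)/2$ and choose $H\ge1$ with $(1+2b/H)^2\theta_2^{1/8}<1$. The ratio $\mathbb E[\mathcal W_{t+1}+H|\mathcal F_t]/(\mathcal W_t+H)$ is always at most $1+2b/H$. For $A$ large enough it is at most $\theta_2$ on $\{\bar\Theta_t>A\}$. Put $l=n-k$, and let $J$ be the number of $t\in[k,k+2l]$ with $\bar\Theta_t>A$. Successive conditioning gives
$$\mathbb E\,\theta_2^{-J}\le(1+2b/H)^{2l+1}\,\mathbb E[\mathcal W_k+H].$$
Hence $\mathbb P(J>l/8)\le C\rho^l$.

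It remains to show that (4.2) fails for at most $2J$ dates. For $u\in[k,n]$ with $\Theta_u>A$, let $l_u$ be the largest integer in $[0,l]$ with $\Theta_u>A\kappa^{-l_u}$. The dates that fail (4.2) lie in $\bigcup_u[u-l_u,u+l_u]$. The set $I=\bigcup_u[u,u+l_u]$ contains at most $J$ integers. If $[u,u+l_u]$ lies in a maximal interval $[t_1,t_2]$ of $I$, then $[u-l_u,u+l_u]\subset[2t_1-t_2,t_2]$, which contains at most twice as many integers as $[t_1,t_2]$. □

### 4.2 Forgetting of the exact filter

We need the following form of filter stability, for kernels that may be singular.

**Proposition 4.1** *Let $q\ge1$. Assume **H2**, **H3** and **H4**$(r)$, with $r$ large enough in terms of $q$ and $K$. For every admissible $f$ and $0\le k\le n$,*
$$\big\|\mathbb E[f(X_n)|\mathcal F_k\vee\mathcal Y_n]-\Pi_nf\big\|_q\le C\rho^{n-k}.$$

Qualitative stability for singular kernels is proved in [15], and Wasserstein contraction for linear signals with log-concave likelihoods in [17]. Our proof combines three known devices: two copies of the signal as in [4], an exchange of the copies as in disagreement percolation [16], and the next lemma, which is a contraction argument in the tradition of [3, 7].

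**Lemma 4.2** *Let $E_k,\dots,E_n$ be bounded metric spaces. For $k<j\le n$ let*
$$\mathcal L_j\phi(z)=\int v_j(z,\sigma)\,\phi(\Phi_j(z,\sigma))\,\varsigma_j(d\sigma),\qquad z\in E_{j-1}.$$
*Assume that $\Phi_j(\cdot,\sigma):E_{j-1}\to E_j$ is $K$-Lipschitz with $K<1$, that $v_j>0$, that $\log v_j(\cdot,\sigma)$ is $L_j$-Lipschitz, and that $\mathcal L_j\mathbf 1$ is bounded. Given $A'\ge1$, call $t\in[k,n]$ regular if*
$$\mathrm{diam}\,E_t\le A',\qquad\sum_{t<j\le n}K^{j-t-1}L_j\le A'.$$
*For Lipschitz $\phi$ on $E_n$, set $\Psi_t=\mathcal L_{t+1}\cdots\mathcal L_n\phi/\mathcal L_{t+1}\cdots\mathcal L_n\mathbf 1$. If there are at least $J$ regular dates, then*
$$\mathrm{osc}\,\Psi_k\le C\rho^J(\mathrm{osc}\,\phi+\mathrm{Lip}\,\phi),$$
*where $C$ and $\rho$ depend only on $A'$ and $K$.*

**Proof.** Let $t$ be regular and $t'>t$. Starting from $z\in E_t$, the normalized product of the weights $v_j$ is a probability density for $(\sigma_{t+1},\dots,\sigma_n)$. Under this density, $\Psi_t(z)$ is the mean of $\Psi_{t'}$ at the position reached at date $t'$. The logarithm of the density is $2A'$-Lipschitz in $z$. For two points $z,\tilde z$ at distance $\delta$, the two densities thus have a common part of mass at least $e^{-2A'\delta}$. Therefore
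$$|\Psi_t(z)-\Psi_t(\tilde z)|\le K^{t'-t}\delta\,\mathrm{Lip}\,\Psi_{t'}+(1-e^{-2A'\delta})\,\mathrm{osc}\,\Psi_{t'}.$$
Put $\epsilon=e^{-2A'^2}$ and $\mathsf n_t=\mathrm{osc}\,\Psi_t+\frac{\epsilon}{4A'}\mathrm{Lip}\,\Psi_t$. We obtain
$$\mathsf n_t\le\Big(1-\frac\epsilon2\Big)\mathrm{osc}\,\Psi_{t'}+K^{t'-t}\Big(A'+\frac\epsilon{4A'}\Big)\mathrm{Lip}\,\Psi_{t'}.$$
So $\mathsf n_t\le(1-\epsilon/2)\mathsf n_{t'}$ as soon as $t'-t\ge l_0$, for an integer $l_0=l_0(A',K)$. We can select at least $J/l_0-1$ regular dates at distance at least $l_0$ from each other and from $n$. Iterate along these dates, and use that $\mathrm{osc}\,\Psi_k\le\mathrm{osc}\,\Psi_t$ for every $t\ge k$. □

**Proof of Proposition 4.1.** *Step 1: two copies.* Given $\mathcal Y_n$, let $(X_0',\varepsilon_1',\dots,\varepsilon_n')$ be an independent copy of $(X_0,\varepsilon_1,\dots,\varepsilon_n)$, and let $X'$ be the associated signal. Each copy, together with the observations, has the law (2.1). By the Markov property, the quantity to be estimated equals $\mathbb E[f(X_n)-f(X_n')|\mathcal Y_n,X_k]$.

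For each $j\in(k,n]$, toss an independent fair coin. Let $(e_j,e_j')$ be $(\varepsilon_j,\varepsilon_j')$ or $(\varepsilon_j',\varepsilon_j)$ according to the result. Let $\mathcal G$ be generated by $\mathcal Y_n$, $X_k$, $X_k'$ and these pairs. By Jensen's inequality it suffices to estimate $\mathbb E[f(X_n)-f(X_n')|\mathcal G]$.

Put $w_j(x,e)=p_j(x,e)\,g_j(F_j(x,e),Y_j)$. Given $(\mathcal Y_n,X_k,X_k')$, the innovations after date $k$ have a density proportional to
$$\prod_{k<j\le n}w_j(X_{j-1},\varepsilon_j)\,w_j(X_{j-1}',\varepsilon_j')$$
with respect to $\bigotimes_j(\nu_j\otimes\nu_j)$. This reference measure is invariant under the exchanges. Hence the law of the coins given $\mathcal G$ is proportional to the same product. It follows that
$$\mathbb E[f(X_n)-f(X_n')|\mathcal G]=\Psi_k(X_k,X_k'),$$
where $\Psi_k$ is defined as in Lemma 4.2, with $\phi(x,x')=f(x)-f(x')$ and the two-term sums
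$$\mathcal L_j\phi(x,x')=\sum_{(e,e')=(\varepsilon_j,\varepsilon_j'),\,(\varepsilon_j',\varepsilon_j)}w_j(x,e)\,w_j(x',e')\,\phi\big(F_j(x,e),F_j(x',e')\big).$$
These operators commute with the exchange of $x$ and $x'$. So $\Psi_k$ is antisymmetric.

*Step 2: localization.* Let $\Theta_j^*=\Theta_j\vee\Theta_j'$, where $\Theta'$ refers to the second copy. Set $\zeta_k=|X_k|\vee|X_k'|$ and $\zeta_j=\max\{|X_{j-1}|,|X_j|,|X_{j-1}'|,|X_j'|\}$ for $j>k$. Then $\zeta_j\le\omega(\zeta_j)\le\Theta_j^*$. Define
$$R_k=2\zeta_k,\qquad R_j=KR_{j-1}+2\zeta_j.$$
For $e\in\{\varepsilon_j,\varepsilon_j'\}$ we have $|F_j(0,e)|\le2\zeta_j$, so $F_j(\cdot,e)$ maps $\mathbb B_{R_{j-1}}$ into $\mathbb B_{R_j}$. By **H3**, Lemma 4.2 applies to $E_j=\mathbb B_{R_j}\times\mathbb B_{R_j}$, with the maximum metric and
$$L_j=2\Theta_j^*\big(\omega(R_{j-1})+\omega(R_j)\big).$$
By antisymmetry, $|\Psi_k(X_k,X_k')|\le\mathrm{osc}_{E_k}\Psi_k$.

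*Step 3: regular dates.* Let $c\ge2/(1-K)$ be a power of $2$. By induction, $R_j\le R_t\vee c\max_{t<u\le j}\zeta_u$ for $j>t$. Hence, by (4.1),
$$\omega(R_j)\le\omega(R_t)\vee\max_{t<u\le j}(\Theta_u^*)^c.\tag{4.3}$$
Choose $\kappa<1$ with $\kappa^{c+1}>K$. Suppose that $t$ satisfies (4.2) for both copies. Then $R_t\le2A/(1-K/\kappa)$, and (4.3) gives $L_j\le C\kappa^{-(c+1)(j-t)}$ for $j>t$. So $t$ is regular for a deterministic $A'$.

By Lemma 4.1 there are at least $(n-k)/2$ such dates, outside an event $\mathcal B$ of probability at most $C\rho^{n-k}$. Lemma 4.2 gives
$$|\Psi_k(X_k,X_k')|\le C\,\omega(R_n)\,(\rho^{n-k}+\mathbf 1_{\mathcal B}).$$
Finally, (4.3) with $t=k$ gives $\|\omega(R_n)\|_{2q}\le C(n-k+1)$ when $r\ge2qc$. The Cauchy–Schwarz inequality concludes the proof. □

### 4.3 The scheme as a reweighting of the exact model

From now on $h=15N^{-1/d}$, every $\Gamma_k$ is the grid of Lemma 2.1, and
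$$\tau=h^{-1/(50s^3)},\qquad\mathcal D_k=\{V\le\tau\},\qquad\bar h=\frac{h\tau^2}{1-K}.\tag{4.4}$$
We take $N$ large, so that in particular $\bar h\tau^9\le1$. On $S_k$, Lemma 2.1, **H2** and (4.1) give, by induction on $j\le k$,
$$|\tilde X_j-\hat X_j|\le hV(\tilde X_j)^2\le(1-K)\bar h,\qquad|X_j-\tilde X_j|\le K\bar h,\qquad V(X_j)\vee V(\hat X_j)\le\tau^2.\tag{4.5}$$
In particular $d_j\le\bar h$. Define $\mathcal F_k$-measurable linear forms on $\mathcal P$ by
$$\Lambda_kU=\mathbf 1_{S_k}\,\frac{(M_1\cdots M_kU)(X_0)}{\prod_{j=1}^kg_j(X_j)},\qquad Z_k=\Lambda_k\mathbf 1,$$
and write $\Lambda_kf$ for $\Lambda_kT_{\hat X_k}f$. By (3.3) and Bayes' formula,
$$\frac{\hat\pi_nf}{\pi_n\mathbf 1}=\mathbb E[\Lambda_nf|\mathcal Y_n].\tag{4.6}$$
Introduce the decreasing events
$$G_k=S_k\cap\{A_j(\varepsilon_j)\vee B_j(Y_j)\le\tau^3\text{ for }1\le j\le k\}\in\mathcal F_k.$$
On $G_k$ we have $\bar\Theta_k\le\tau^3$.

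The next statement is deterministic. It says that on $G_k$ the form $\Lambda_k$ is, up to order $h^s$, a positive multiple of the evaluation at the true state.

**Proposition 4.2** *Assume **H2** and **H3**, and let $c_1=6s^3+7s^2+2$. There are $\kappa$, $C$ and $N_0$, depending only on $s,d,K$, such that the following holds for $N\ge N_0$, $k\ge1$ and admissible $f$. On $G_k$ we have $Z_k>0$ and*
$$|Z_k-Z_{k-1}|\le Ch^s\,\bar\Theta_k^{c_1}Z_{k-1},\qquad|\Lambda_kf-Z_kf(X_k)|\le Ch^s\,\bar\Theta_k^{c_1}Z_k.$$

**Proof.** Let $c_0=6s^2+7s$. Choose $\kappa<1$ so that $\chi=\kappa^{-sc_0}$ satisfies $\chi\le2$ and $K\chi<1$. We work on $G_k$. By (4.5) and (4.1), $d_j\le Kd_{j-1}+h\Theta_j^4$, with $d_{-1}=0$. Since $K\kappa^{-4}<1$,
$$d_{k-1}\vee d_k\le\delta:=\bar h\wedge Ch\bar\Theta_k^4.$$

*Step 1: a recursion for the centred moments.* For $1\le j<s$, let $\lambda_k^j$ be the supremum of $|\Lambda_kU|$ over the polynomials
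$$U(x)=H[x-X_k,\dots,x-X_k],\qquad H\text{ symmetric and }j\text{-linear},\quad|H|\le1.\tag{4.7}$$
Expanding any $U\in\mathcal P$ around $X_k$ gives
$$|\Lambda_kU-Z_kU(X_k)|\le\sum_{1\le i<s}\lambda_k^i\,\frac{|\mathrm D^iU(X_k)|}{i!}.\tag{4.8}$$

We have $\Lambda_k=\Lambda_{k-1}\bar M$, where $\bar M$ is the operator (2.2) with $z=\hat X_{k-1}$, $z'=\hat X_k$ and
$$F=F_k(\cdot,\varepsilon_k),\qquad p=\frac{p_k(\cdot,\varepsilon_k)}{p_k(X_{k-1},\varepsilon_k)},\qquad g=\frac{g_k}{g_k(X_k)}.$$
By **H3** and (4.1), the seminorms of $F$ and $\log p$ on $\mathbb B(X_{k-1},\delta)$, and that of $\log g$ on $\mathbb B(X_k,\delta)$, are at most $\Theta_k^3$. On these balls $|\log p|$ and $|\log g|$ are thus at most $\bar h\tau^9\le1$. So Lemma 2.2 applies with $L=C\Theta_k^{3s}$.

Let $U$ be of the form (4.7), or $U=\mathbf 1$, and put $v=p\cdot(gU)\circ F$. With $Q_k=C\bar\Theta_k^{c_0}\ge1$ we get
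$$|\mathrm D^i(\bar MU-v)(X_{k-1})|\le Q_kh^{s-i},\qquad|\mathrm D^iv(X_{k-1})|\le Q_k,\qquad0\le i<s.$$
Now $F(X_{k-1})=X_k$ and $p(X_{k-1})=g(X_k)=1$. If $U=\mathbf 1$, then $v(X_{k-1})=1$. If $U$ is as in (4.7), the derivatives of $v$ of order less than $j$ vanish at $X_{k-1}$, and $|\mathrm D^jv(X_{k-1})|/j!\le K^j\le K$. Applying (4.8) at date $k-1$ to $\bar MU$ therefore yields
$$|Z_k-Z_{k-1}|\le Q_k\,\mathsf r_0,\qquad\lambda_k^j\le K\lambda_{k-1}^j+Q_k\,\mathsf r_j\quad(1\le j<s),\tag{4.9}$$
where
$$\mathsf r_j=\sum_{j<i<s}\lambda_{k-1}^i+h^s|Z_{k-1}|+\sum_{1\le i<s}h^{s-i}\lambda_{k-1}^i.$$

*Step 2: induction.* Let $\epsilon=(1-K\chi)/2$ and $\bar Q_k=3sQ_k/\epsilon$. Then $\bar Q_{k-1}^i\le\chi\bar Q_k^i$ for $0\le i\le s$. Since $3sc_0<50s^3$, for $N$ large we have $h\bar Q_k^s\le Ch\tau^{3sc_0}\le1$ on $G_k$. We claim that, on $G_k$,
$$Z_k>0,\qquad\lambda_k^j\le h^s\bar Q_k^{s-j}Z_k\quad(1\le j<s).\tag{4.10}$$
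This holds for $k=0$, because $\Lambda_0$ is the evaluation at $X_0$. Assume it at date $k-1$. Each term $h^{s-i}\lambda_{k-1}^i$ is then at most $h^sZ_{k-1}$, and the first sum in $\mathsf r_j$ is at most $2sh^s\bar Q_k^{s-j-1}Z_{k-1}$. Hence
$$Q_k\,\mathsf r_j\le3sQ_k\,h^s\bar Q_k^{s-j-1}Z_{k-1}=\epsilon h^s\bar Q_k^{s-j}Z_{k-1},\qquad0\le j<s.$$
For $j=0$, (4.9) gives $|Z_k-Z_{k-1}|\le\epsilon h^s\bar Q_k^sZ_{k-1}$. This is the first estimate of the proposition, and it implies $Z_k\ge(1-\epsilon)Z_{k-1}>0$. For $j\ge1$, since $K\chi+\epsilon=1-\epsilon$,
$$\lambda_k^j\le(1-\epsilon)h^s\bar Q_k^{s-j}Z_{k-1}\le h^s\bar Q_k^{s-j}Z_k.$$
This proves (4.10).

Finally let $U=T_{\hat X_k}f$. Since $\|f\|_{\mathbb B(X_k,1)}\le\Theta_k^2$, (1.1) gives $|U(X_k)-f(X_k)|\le\Theta_k^2\delta^s$ and $|U|_{X_k}\le2\Theta_k^2$. The second estimate follows from (4.8) and (4.10). □

Outside $G_n$ the signed weights may be large. The next lemma shows that their contribution is negligible over windows of length $2\tau$.

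**Lemma 4.3** *Assume **H2**, **H3** and **H4**$(r)$ with $r\ge4s$. For $N$ large, $n\le2\tau$ and admissible $f$,*
$$\mathbb E\big[(|\Lambda_nf|+V(X_n))\mathbf 1_{G_n^c}\big]\le C\tau^{3-r/4}.$$

**Proof.** Suppose that $\Theta_k\le\sqrt\tau$ for all $k\le n$. Then $S_0$ holds. On $S_{k-1}$ we have $|\tilde X_k-X_k|\le1$, so $V(\tilde X_k)\le\tau$ by (4.1). By induction $G_n$ holds. Lemma 4.1 thus gives $\mathbb P(G_n^c)\le C\tau^{1-r/2}$, and the Cauchy–Schwarz inequality settles the term $V(X_n)$.

For the other term, define
$$\mathcal N_z(u)=\sum_{j<s}\bar h^j\,\frac{|\mathrm D^ju(z)|}{j!}.$$
We have $\mathcal N_z(T_zu)=\mathcal N_z(u)$. By Leibniz's rule, $\mathcal N_z(H[u_1,\dots,u_j])\le|H|\prod_i\mathcal N_z(u_i)$ for every multilinear form $H$. Expanding $T_{z'}[gU]$ around $z'$, we see that the operator (2.2) satisfies
$$\mathcal N_z(MU)\le\mathcal N_z(p)\,\Big(1\vee\frac{\mathcal N_z(F-z')}{\bar h}\Big)^{s-1}\mathcal N_{z'}(g)\,\mathcal N_{z'}(U).$$
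On $S_k$, with $z=\hat X_{k-1}$ and $z'=\hat X_k$, (4.5), **H2** and **H3** give
$$\mathcal N_z\big(F_k(\cdot,\varepsilon_k)-z'\big)\le(1-K)\bar h+K\bar h+\bar h^2A_k(\varepsilon_k)V(z).$$
By **H3**, $\mathcal N_z(p_k(\cdot,e))\le p_k(z,e)\big(1+C\bar h(A_k(e)V(z))^s\big)$, and likewise for $g_k$. On $S_n$ we also have $|U(X_0)|\le\mathcal N_{\hat X_0}(U)$ for $U\in\mathcal P$, and $\mathcal N_{\hat X_n}(f)\le3\tau^2$. Altogether,
$$|\Lambda_nf|\le3\tau^2\,\Xi\,\prod_{k=1}^n\frac{p_k(\hat X_{k-1},\varepsilon_k)\,g_k(\hat X_k,Y_k)}{p_k(X_{k-1},\varepsilon_k)\,g_k(X_k,Y_k)},$$
where
$$\Xi=\mathbf 1_{S_n}\prod_{k=1}^n\Big(1+C\bar h\big(A_k(\varepsilon_k)V(\hat X_{k-1})\big)^{2s}\Big)\Big(1+C\bar h\big(B_k(Y_k)V(\hat X_k)\big)^{2s}\Big).$$

The product of ratios is the density of a probability $\hat{\mathbb P}$ on $\mathcal F_n$. Under $\hat{\mathbb P}$, the successive conditional densities of $\varepsilon_k$ and $Y_k$ are $p_k(\hat X_{k-1},\cdot)$ and $g_k(\hat X_k,\cdot)$. Recall that $V(\hat X_k)\le\tau^2$ on $S_k$. Using **H4** with successive conditioning, and then with Markov's inequality, we get
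$$\hat{\mathbb E}\,\Xi^2\le(1+C\bar h\tau^{16s})^{2n}\le C,\qquad\hat{\mathbb P}(S_n\setminus G_n)\le2n\tau^{-r}.$$
The first bound uses $n\bar h\tau^{16s}\le Ch\tau^{16s+3}\le C$. By the Cauchy–Schwarz inequality, $\mathbb E[|\Lambda_nf|\mathbf 1_{G_n^c}]\le C\tau^{2+(1-r)/2}$. □

## 5 Convergence results for the normalized filter

### 5.1 Error bounds uniform in time

Use the grid and the domains (4.4). Choose any integer $\ell$ with $(\log N)^2\le\ell\le\tau$, which is possible for $N$ large. For $a\in\{0,\ell,2\ell,\dots\}$, let $\hat\pi_{a,n}$ be scheme (3.2) started at date $a$ from the unconditional law of $X_a$, and run on $Y_{a+1},\dots,Y_n$. At date $n$ take $a=\ell\max\{\lfloor n/\ell\rfloor-1,0\}$ and set
$$\hat\Pi_nf=\Big(-\frac1h\Big)\vee\frac{\hat\pi_{a,n}f}{\hat\pi_{a,n}\mathbf 1}\wedge\frac1h,\tag{5.1}$$
with $\hat\Pi_nf=0$ if the denominator is not positive.

At most two copies of the scheme are active at any date, and their initial values do not depend on the observations. The on line cost is therefore still $O(N^2)$ per step. For a time homogeneous stationary signal, one set of companion parameters and one initial vector suffice.

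**Theorem 5.1** *Let $s\ge1$, $q\ge1$ and $K\in(0,1)$. There is $r_0=r_0(s,q,K)$ with the following property. If **H2**, **H3** and **H4**$(r)$ hold for some $r\ge r_0$, then for all $N\ge N_0$ and all admissible $f$,*
$$\sup_{n\ge1}\|\Pi_nf-\hat\Pi_nf\|_q\le C\,N^{-s/d}.$$
*The constants $C$ and $N_0$ depend only on $s,d,q,K,r,\omega,\theta$ and $b$.*

**Proof.** *Step 1: reduction to one window.* Suppose $a>0$, so that $n-a\ge\ell$. By the Markov property,
$$\mathbb E[f(X_n)|\mathcal F_a\vee\mathcal Y_n]=\mathbb E[f(X_n)|X_a,Y_{a+1},\dots,Y_n].$$
Apply Proposition 4.1 to the original model and to the model started at date $a$. This gives
$$\big\|\Pi_nf-\mathbb E[f(X_n)|Y_{a+1},\dots,Y_n]\big\|_q\le C\rho^\ell\le Ch^s.$$
By Remark 4.1 it remains to treat the scheme started at $a=0$, for $n\le2\tau$.

*Step 2: a positive reweighting.* Put
$$\xi_k=(Z_k-Z_{k-1})\mathbf 1_{G_k},\qquad Z^*=1+\sum_{k=1}^n\xi_k.$$
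On $G_k$, Proposition 4.2 gives $|Z_k/Z_{k-1}-1|\le Ch^s\tau^{3c_1}$. Since $3c_1+1<50s^3$, for $N$ large we have $Z_k\in[\frac12,2]$ on $G_k$ for all $k\le2\tau$. Consequently $Z^*\in[\frac12,2]$ everywhere, and $Z^*=Z_n$ on $G_n$. By Lemma 4.1, $\|\xi_k\|_{2q}\le Ch^s$ when $r\ge2qc_1$. Define
$$D=\mathbb E[Z^*|\mathcal Y_n]\ge\tfrac12,\qquad\Pi^*f=\frac{\mathbb E[Z^*f(X_n)|\mathcal Y_n]}{D}.$$
Since $\xi_k$ is $\mathcal F_k$-measurable,
$$D\,(\Pi^*f-\Pi_nf)=\sum_{k=1}^n\mathbb E\Big[\xi_k\big(\mathbb E[f(X_n)|\mathcal F_k\vee\mathcal Y_n]-\Pi_nf\big)\,\Big|\,\mathcal Y_n\Big].$$
The Cauchy–Schwarz inequality and Proposition 4.1, with exponent $2q$, yield
$$\|\Pi^*f-\Pi_nf\|_q\le Ch^s\sum_{k=1}^n\rho^{n-k}\le Ch^s.\tag{5.2}$$

*Step 3: comparison with the scheme.* By (4.6),
$$\frac{\hat\pi_nf}{\pi_n\mathbf 1}=D\,\Pi^*f+I+J(f),\qquad\frac{\hat\pi_n\mathbf 1}{\pi_n\mathbf 1}=D+J(\mathbf 1),$$
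where
$$I=\mathbb E\big[(\Lambda_nf-Z_nf(X_n))\mathbf 1_{G_n}\big|\mathcal Y_n\big],\qquad J(f)=\mathbb E\big[(\Lambda_nf-Z^*f(X_n))\mathbf 1_{G_n^c}\big|\mathcal Y_n\big].$$
Proposition 4.2 gives $\|I\|_q\le Ch^s$. Lemma 4.3 gives $\|J(f)\|_1+\|J(\mathbf 1)\|_1\le C\tau^{3-r/4}$. Consider the event
$$\mathcal E=\big\{|J(f)|+|J(\mathbf 1)|\le h^{s+1},\ \ |\Pi^*f|\vee|\Pi_nf|\le1/h\big\}.$$
Both $|\Pi^*f|$ and $|\Pi_nf|$ are at most $4\,\mathbb E[V(X_n)|\mathcal Y_n]$. Since $\tau$ is a fixed negative power of $h$, Markov's inequality gives, for $r$ large enough in terms of $s$ and $q$,
$$\mathbb P(\mathcal E^c)\le Ch^{-s-1}\tau^{3-r/4}+Ch^r\le Ch^{2q(s+1)}.$$

On $\mathcal E$ we have $D+J(\mathbf 1)\ge\frac14$, and
$$\Big|\frac{\hat\pi_nf}{\hat\pi_n\mathbf 1}-\Pi^*f\Big|=\frac{|I+J(f)-J(\mathbf 1)\Pi^*f|}{D+J(\mathbf 1)}\le4(|I|+h^s).$$
On this event the truncation in (5.1) can only decrease the distance to $\Pi_nf$. With (5.2) we obtain $\|(\Pi_nf-\hat\Pi_nf)\mathbf 1_{\mathcal E}\|_q\le Ch^s$. On the complement,
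$$\|(\Pi_nf-\hat\Pi_nf)\mathbf 1_{\mathcal E^c}\|_q\le\big(h^{-1}+\|V(X_n)\|_{2q}\big)\,\mathbb P(\mathcal E^c)^{1/(2q)}\le Ch^s.$$
Since $h=15N^{-1/d}$, the theorem follows. □

**Remark 5.1** The theorem is asymptotic in $N$, and the exponent in (4.4) has not been optimized. For $s=2$, scheme T feeds corrected values back into the derivative terms. A variant with this feature, built on marginal transitions and without truncation or restart, was found numerically unstable in [14, Remark 3.1]. We make no claim about that variant.

### 5.2 The case of bounded coefficients

For bounded models the plain recursion (3.2) can be run indefinitely, and the bound holds for each observation sequence.

**Theorem 5.2** *Assume **H2** and **H3**, and suppose that $|X_0|$, $|F_k(0,e)|$ and $A_k(e)$ are bounded by a constant $L$. Use the grid and the domains (4.4). There are $C$ and $N_0$, depending only on $s,d,K,\omega,L$, with the following property. For $N\ge N_0$, every admissible $f$ and every sequence $(y_k)$ with $\sup_kB_k(y_k)\le L$, we have $\hat\pi_n\mathbf 1>0$ for all $n$, and*
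$$\sup_{n\ge1}\Big|\Pi_nf-\frac{\hat\pi_nf}{\hat\pi_n\mathbf 1}\Big|\le C\,N^{-s/d}.$$

**Proof.** The ball $E=\mathbb B_{L/(1-K)}$ contains $X_0$ and is invariant under all maps $F_k(\cdot,e)$. So the $\Theta_k$ are uniformly bounded. As in the first lines of the proof of Lemma 4.3, for $N$ large every $G_k$ holds on every path.

Fix $n$. For $0\le k\le n$, let $\mathbb Q_k$ be the law of $(X_0,\varepsilon_1,\dots,\varepsilon_n)$ weighted by $Z_k\prod_{j\le n}g_j(X_j)$ and normalized. Then $\mathbb Q_0[f(X_n)]=\Pi_nf$. By (3.3) and Proposition 4.2, $\hat\pi_n\mathbf 1>0$ and
$$\Big|\frac{\hat\pi_nf}{\hat\pi_n\mathbf 1}-\mathbb Q_n[f(X_n)]\Big|\le Ch^s,\qquad\Big|\frac{d\mathbb Q_k}{d\mathbb Q_{k-1}}-1\Big|\le Ch^s.$$

Apply Lemma 4.2 on $E$ with $\mathcal L_j\phi=\mathbf P_j(g_j\phi)$ and $\phi=f$. All dates are regular for a fixed $A'$, so $\mathrm{osc}\,\Psi_k\le C\rho^{n-k}$. The weights $Z_{k-1}$ and $Z_k$ do not depend on the innovations after date $k$. Hence, under both $\mathbb Q_{k-1}$ and $\mathbb Q_k$, the conditional mean of $f(X_n)$ given $(X_0,\varepsilon_1,\dots,\varepsilon_k)$ is $\Psi_k(X_k)$. Therefore
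$$|(\mathbb Q_k-\mathbb Q_{k-1})[f(X_n)]|\le Ch^s\rho^{n-k}.$$
Summing over $k$ gives the result. □

### 5.3 Lower bounds

An *$N$-point grid method* chooses grids $\Gamma_k$ of at most $N$ points, using the signal model but neither the likelihoods nor the observations. It returns measurable functions $\tilde\Pi_nf$ of $Y_1,\dots,Y_n$. These may depend on $f$ and on the signal model in any way. They may depend on $g_k$ only through the values and derivatives, of any order, of the functions $g_k(\cdot,y)$ on $\Gamma_k$. This class contains (5.1) and the schemes of [14].

**Theorem 5.3** *Let $f(x)=x^1$ be the first coordinate. There are $c,C>0$, depending only on $s$ and $d$, such that the following holds for every $N$ and every $N$-point grid method.*

*(a) There is a model satisfying **H2**, **H3** and **H4**$(r)$ for every $r$, such that*
$$\mathbb E|\Pi_nf-\tilde\Pi_nf|\ge cN^{-s/d}\quad\text{for all }n\ge1.$$

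*(b) There is a model satisfying **H3** and **H4**$(r)$ for every $r$, with $1$-Lipschitz maps $F_k(\cdot,e)$, such that*
$$\mathbb E|\Pi_nf-\tilde\Pi_nf|\ge1/20\quad\text{for }n=\lceil CN^{2s/d}\rceil.$$

*In both cases the constants in the assumptions do not depend on $N$ or on the method.*

**Proof.** We use the classical construction of bumps that vanish near the grid (see [10]). Cut $[-1,1]^d$ into $(2m)^d$ equal cubes, with $m=\lceil(40N)^{1/d}\rceil$. Discard those whose interior meets $\Gamma_k\cup(-\Gamma_k)$, which are at most $5\%$ of the cubes. Fix a smooth function with values in $[0,1]$, compactly supported in the open unit cube, symmetric about its centre, and equal to $1$ on $95\%$ of its volume. Place a rescaled copy on each remaining cube, multiplied by $c'm^{-s}\mathrm{sgn}(x^1)$.

For $c'=c'(s,d)$ small, the resulting function $\varphi_k$ is odd, vanishes near $\Gamma_k$, and satisfies $\|\varphi_k\|_{\mathbb R^d}\le\frac12$ and $x^1\varphi_k(x)\ge0$. Moreover $|\varphi_k|=c'm^{-s}$ on at least $90\%$ of $[-1,1]^d$. For signs $\sigma_k=\pm1$, let
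$$g_k(x,y)=\tfrac12\big(1+\sigma_k\,y\,\varphi_k(x)\big),\qquad y\in\{-1,1\}.$$
As a function of the observations, $\tilde\Pi_nf$ does not depend on the signs. In both models below, $X_0$ is uniform on $[-1,1]^d$, $p_k\equiv1$, and $F_k$ is bounded with bounded derivatives. So **H3** and **H4** hold with $A_k=B_k=1$, $\omega(R)=C(2+R)$ and $W=V^r$.

(a) Take $F_k(x,e)=e$, with $\varepsilon_k$ uniform on $[-1,1]^d$. Whatever the signs, the $Y_k$ are independent and uniform on $\{-1,1\}$, and
$$\Pi_nf=\sigma_nY_n\,\mathbb E[X_n^1\varphi_n(X_n)],\qquad\mathbb E[X_n^1\varphi_n(X_n)]\ge cN^{-s/d}.$$
By the triangle inequality, for each $n$ one of the two values of $\sigma_n$ gives a mean error of at least $cN^{-s/d}$. This error does not depend on the other signs, so all these choices can be made together.

(b) Let $F_k$ apply to each coordinate a smooth bounded $1$-Lipschitz function, with bounded derivatives, that is the identity on $[-1,1]$. Then $X_k=X_0$. Compare the models $\sigma_k\equiv1$ and $\sigma_k\equiv-1$. They are exchanged by $x\mapsto-x$, so the observations have the same law and the two values of $\Pi_nf$ are opposite. For one of them, the mean error is therefore at least
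$$\mathbb E|\Pi_nf|\ge\mathbb E\big[X_0^1\,\mathrm{sgn}(Y_1+\dots+Y_n)\big],$$
computed in the first model.

Given $X_0=x$, the $Y_k$ are independent with means $\varphi_k(x)$, all of the sign of $x^1$. The conditional expectation of the last integrand is thus nonnegative. By Hoeffding's inequality it is also at least $|x^1|(1-2e^{-n\bar\varphi(x)^2/2})$, where $\bar\varphi=\frac1n\sum_{k\le n}\varphi_k$. By Markov's inequality, $|\bar\varphi|\ge\frac12c'm^{-s}$ on at least $80\%$ of the cube. On at least $30\%$ of the cube we have in addition $|x^1|\ge\frac12$. For $C$ large, the conditional expectation is at least $\frac14$ there, and the mean error is at least $0.3/4>1/20$. □

## 6 Illustrations

We check the assumptions of Theorem 5.1 on three families of models, always with $W=V^r$. The multiplicative constant in $\omega$ is chosen large in terms of $r$. This is allowed because $r_0$ does not depend on $\omega$.

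### 6.1 Kalman filter and contracting signals

Let $X_k=F(X_{k-1},\varepsilon_k)$ with iid innovations, and $Y_k=G(X_k)+\eta_k$ with independent nondegenerate Gaussian noise. Assume **H2** and, for some $a\ge1$,
$$|F(0,e)|+[F(\cdot,e)]_{\mathbb R^d}\le C(1+|e|),\qquad\|G\|_{\mathbb B_R}\le C(2+R)^a.$$
Then **H3** holds with $A(e)=1+|e|$, $B(y)=1+|y|$ and $\omega(R)=C_0(2+R)^{2a}$. If $X_0$ and $\varepsilon_1$ belong to $L^{2ar}$, the two integral bounds of **H4** hold for $C_0$ large. Minkowski's inequality gives $\mathbf PW(x)\le C_0^r(K|x|+C)^{2ar}$, which implies the drift condition.

The innovations may be discrete, or supported by a subspace. Linear Gaussian models whose transition matrix has spectral radius less than $1$ are covered for every $s$, after a linear change of coordinates.

### 6.2 Canonical stochastic volatility model

Let $X_k=\beta X_{k-1}+\sigma\varepsilon_k$ and $Y_k=e^{X_k/2}\eta_k$, where $|\beta|<1$, the noises are independent standard Gaussian variables, and $X_0$ is Gaussian. Up to a constant,
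$$\log g(x,y)=-\frac x2-\frac{y^2}2e^{-x}.$$
For every $s$, **H3** holds with $A=1$, $B(y)=1+y^2$ and $\omega(R)=C_0e^{1+R}$. We have
$$\int B(y)^rg(x,y)\,dy\le C_re^{r|x|},\qquad\mathbf PW(x)\le Ce^{r|\beta||x|},$$
so **H4**$(r)$ holds for $C_0$ large. For every $s$ and $q$, scheme (5.1) therefore approximates the filtered log-variance $\mathbb E[X_n|\mathcal Y_n]$ and the filtered volatility $\mathbb E[e^{X_n/2}|\mathcal Y_n]$ with an $L^q$ error $O(N^{-s})$, uniformly in $n$.

### 6.3 Non contracting signals

Let $X_k=\beta(X_{k-1})+\sigma(X_{k-1})\zeta_k$, where the $\zeta_k$ are independent standard Gaussian vectors, and take the observations of Section 6.1. Assume that:

- $\sigma$ is bounded and $\sigma\sigma'$ is uniformly positive definite;
- $\|\beta\|_{\mathbb B_R}$ and $\|\sigma\|_{\mathbb B_R}$ grow at most polynomially in $R$;
- $\limsup_{|x|\to\infty}|\beta(x)|/|x|<1$, and $X_0$ has moments of all orders.

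Write the model with $F(x,e)=e$, with $\nu$ the Lebesgue measure, and with $p$ the Gaussian transition density. Then **H2** is automatic. The function $\log p(x,e)$ is quadratic in $e$, with coefficients whose derivatives in $x$ grow polynomially. So **H3** and the integral bounds of **H4** hold with $A(e)=(1+|e|)^2$, $B(y)=1+|y|$ and $\omega(R)=C_0(2+R)^{a'}$ for $a'$ and $C_0$ large. The drift condition follows from Minkowski's inequality as in Section 6.1. The map $\beta$ may be expanding on bounded sets, so signals with several metastable states are included.
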